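# The Price of Deflation for Joint Diagonalization on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint diagonalization of $N$ symmetric matrices on the Stiefel manifold $St(n,r)$ can be carried out on all $r$ columns at once, or by deflation, which chooses one column at a time. We determine how much of the optimal objective value deflation can lose when each one-column subproblem is solved globally. With $q=\min\{r,N\}\ge3$, the worst-case ratio is $4\ln q+O(\ln\ln q)$, uniformly in $n\ge r$. For positive semidefinite matrices the worst-case ratio is at most $\pi^2$ and tends to $\pi^2$ as $q\to\infty$. Both lower bounds come from explicit examples in which deflation ends at a nondegenerate local optimum, so a trust region method started there does not move. Finally, a randomized algorithm built on the same one-column solver attains, in expectation, a constant fraction of the optimum for all symmetric data.

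**Index Terms**—Joint Diagonalization, Stiefel Manifold, Deflation, Approximation Ratio, Carlson's Inequality.

## I. Introduction

Consider symmetric matrices $C_1,\dots,C_N\in\mathbb R^{n\times n}$, not all zero, and the problem

$$F^*=\max_{X\in St(n,r)}F(X),\qquad F(X)=\sum_{j=1}^r h(x_j),\qquad h(x)=\sum_{i=1}^N(x^TC_ix)^2, \tag{I.1}$$

where $St(n,r)=\{X\in\mathbb R^{n\times r}:X^TX=I_r\}$ and $x_j$ is the $j$th column of $X$. Minimizing $f=-F$ is the joint diagonalization problem of Theis, Cason and Absil [1], on which Ding et al. [2] test their nonmonotone adaptive trust region algorithm.

In independent component analysis the $C_i$ are cumulant matrices [3] or time-lagged covariance matrices [4], and they may be indefinite. They are positive semidefinite for ordinary covariance data, and also in $\ell^4$-norm maximization [5], where they have rank one.

Algorithms for problem I.1 fall into two groups. Simultaneous algorithms, such as trust region and Newton methods [2], [6], [7], move all columns together. Deflation algorithms [8], [9] maximize $h$ on the unit sphere, freeze the maximizer, and repeat in its orthogonal complement.

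The formulas of [2] show how little separates the two groups. Equation (IV.5) of that paper defines the tangent projection through the diagonal part of a matrix, where the usual formula has the symmetric part. This is presumably a misprint. Combined with the QR retraction used there, however, it gives a gradient iteration whose fixed points satisfy exactly the stationarity conditions of deflation (Lemma II.1). This raises our question: how much of $F^*$ can be lost by solving the deflation problem in place of problem I.1?

Nothing is lost if the $C_i$ commute, and earlier comparisons mostly concern data near that case. Miettinen et al. [10] compare the asymptotic variances of the two estimators. Mu, Hsu and Goldfarb [11] analyze greedy methods for nearly orthogonally decomposable tensors. For general tensors, Kolda [12] showed that an orthogonal version of the Eckart–Young theorem fails. Worst-case guarantees exist for neighboring problems. These include inexact deflation in principal component analysis [13] and dimension-dependent bounds for orthogonal tensor approximation [14]. The closest is that of Cory-Wright and Pauphilet [15], who show that deflation loses at most a factor $r^2$ for positive semidefinite quadratic objectives on $St(n,r)$, and $r$ for block diagonal ones. For problem I.1 the factor $r$ is immediate, and we know of no earlier sharp bound.

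Let $\Pi(n,r,N)$ be the supremum of $F^*/F(X)$ over all data and all frames $X$ produced by deflation with globally solved subproblems. Let $\Pi_+(n,r,N)$ be the same supremum for positive semidefinite data. With $q=\min\{r,N\}$, we prove for all $n\ge r$ that

$$4\ln q-4\ln\ln q-50\ \le\ \Pi(n,r,N)\ \le\ 4\ln q+4\ln\ln q+20\qquad(q\ge3), \tag{I.2}$$

$$\Pi_+(n,r,N)\le\pi^2,\qquad \Pi_+(n,r,N)\to\pi^2\quad(q\to\infty). \tag{I.3}$$

We also show that a different, randomized use of the one-column solver avoids the logarithm.

## II. Preliminary Preparation

Subsection A defines deflation, and Subsection B relates it to the QR retraction. Subsection C gives two basic estimates. Vector norms are Euclidean, subscripts on the vectors $\xi$ and $\zeta$ denote coordinates, and $H_m=\sum_{k=1}^m1/k$. We write

$$C(a,b)=(a^TC_1b,\dots,a^TC_Nb)\in\mathbb R^N,\qquad\text{so that}\quad h(x)=\|C(x,x)\|^2.$$

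### A. Deflation Algorithm

**Definition II.1.** Let $0<\theta\le1$. A *$\theta$-solver* takes $N$ symmetric matrices of a common size and returns a unit vector at which the associated function $h$ is at least $\theta$ times its maximum on the unit sphere.

Compressing the matrices to a subspace lets the solver work in that subspace.

> **Algorithm 1** Deflation
>
> **Input:** $C_1,\dots,C_N$, the number $r$, and a $\theta$-solver. Set $k:=1$.
>
> **Step 1.** Apply the solver in $E_k=\{x_1,\dots,x_{k-1}\}^\perp$ to obtain $x_k$.
>
> **Step 2.** If $k=r$, return $X=[x_1,\dots,x_r]$. Otherwise set $k:=k+1$ and go to Step 1.

The algorithm is called *exact* when $\theta=1$. For any run, put

$$g_k=\max\{h(x):x\in E_k,\ \|x\|=1\}\quad(k\le r),\qquad G=\sum_{k=1}^rg_k.$$

Then $g_1\ge\dots\ge g_r\ge0$ and $F(X)\ge\theta G$.

### B. Relation to the QR Retraction

Let $\operatorname{qf}(A)$ be the orthonormal factor in the QR decomposition of $A$ whose triangular factor has positive diagonal. Read as printed, equations (IV.4) and (IV.5) of [2] give the search direction

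$$Z(X)=\nabla F(X)-X\operatorname{diag}(X^T\nabla F(X)).$$

The hierarchical effect of Gram–Schmidt orthogonalization is familiar from eigenvector computation [16]. Here it takes the following form.

**Lemma II.1.** Let $X\in St(n,r)$ and $t>0$. Then $\operatorname{qf}(X+tZ(X))=X$ if and only if every $x_k$ is a critical point of $h$ on the unit sphere of $\{x_1,\dots,x_{k-1}\}^\perp$. In particular, every output of exact deflation is a fixed point.

*Proof:* The equality means that $X+tZ(X)=XR$ with $R$ upper triangular and of positive diagonal. The $k$th column of $Z(X)$ is $\nabla h(x_k)$ minus its component along $x_k$. Hence such an $R$ exists, necessarily with unit diagonal, exactly when $\nabla h(x_k)\in\operatorname{span}(x_1,\dots,x_k)$ for all $k$. These are the Lagrange conditions of the subproblems. ■

### C. Basic Estimates

Fix a run of Algorithm 1. Complete its output to an orthonormal basis and use this basis as coordinates, so that $x_k=e_k$. For $k\le n$, let $P_k$ be the orthogonal projector onto $E_k=\operatorname{span}(e_k,\dots,e_n)$. Set $g_k=g_r$ for $k>r$ and $\Gamma=\operatorname{diag}(g_1,\dots,g_n)$. Then $h\le g_k$ on the unit sphere of $E_k$ for every $k$.

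By Ky Fan's principle, if $A$ is symmetric and $Y\in St(n,r)$, then $\sum_jy_j^TAy_j$ is at most the sum of the $r$ largest eigenvalues of $A$. In particular,

$$\sum_{j=1}^ry_j^T\Gamma y_j\le G. \tag{II.1}$$

**Lemma II.2.** If $M=\sum_iu_iC_i$ with $\sum_iu_i^2=1$, then $\|P_kMP_k\|_2\le\sqrt{g_k}$. Consequently, $\|C(a,b)\|\le\sqrt{g_k}\,\|a\|\|b\|$ for $a,b\in E_k$.

*Proof:* The matrix $P_kMP_k$ is symmetric, and $|x^TMx|\le\|C(x,x)\|\le\sqrt{g_k}$ for unit $x\in E_k$. The second claim follows by maximizing $a^TMb$ over the coefficients $u_i$. ■

The next lemma follows $C(\xi,\xi)$ along a path on which each coordinate of $\xi$ shrinks to zero at its own constant speed.

**Lemma II.3.** Let $\|\xi\|\le1$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\succeq0$, and define $\xi_k(t)=\max\{1-t\lambda_k,0\}\,\xi_k$. Suppose that $\omega\ge0$ is integrable on $[0,T]$ and that $g_k\le\omega(t)$ whenever $\xi_k(t)\ne0$. Then

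$$\|C(\xi,\xi)-C(\xi(T),\xi(T))\|\le2\Big(\xi^T\Lambda\xi\int_0^T\omega(t)\,dt\Big)^{1/2}.$$

*Proof:* The path is piecewise linear, with $\|\xi(t)\|\le1$ and $\int_0^\infty\|\dot\xi(t)\|^2dt=\xi^T\Lambda\xi$. Except at finitely many times, the support of $\dot\xi(t)$ is contained in that of $\xi(t)$. Lemma II.2, applied with the first index of this support, gives

$$\Big\|\frac d{dt}C(\xi(t),\xi(t))\Big\|=2\|C(\dot\xi(t),\xi(t))\|\le2\sqrt{\omega(t)}\,\|\dot\xi(t)\|.$$

Integrate and use the Cauchy–Schwarz inequality. ■

## III. The Approximation Guarantees

This section proves the upper bounds, first for symmetric and then for positive semidefinite matrices, and ends with a constant-factor algorithm. Throughout, $X$ is an output of Algorithm 1 with a $\theta$-solver, and $Y=[y_1,\dots,y_r]$ is an optimal frame.

### A. Symmetric Matrices

**Theorem III.1 (Dependence on $r$).** $F^*\le4H_r\,F(X)/\theta$.

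*Proof:* Let $\xi$ be a unit vector. Apply Lemma II.3 with $\lambda_k=1/\min\{k,r\}$ and $T=r$, so that $\xi(T)=0$. For $k-1\le t<k$ we have $\xi(t)\in E_k$, so we may take $\omega(t)=g_k$ there. This gives

$$h(\xi)\le4G\,\xi^T\Lambda\xi.$$

Sum over the columns of $Y$. The $r$ largest eigenvalues of $\Lambda$ add up to $H_r$, so $F^*\le4H_rG$. ■

**Theorem III.2 (Dependence on $N$).** With $\ell=2+\ln(N+1)$,

$$F^*\le(4\ell+4\ln\ell+6)\,F(X)/\theta.$$

*Proof:* For $k<r$ let $\bar P_k=(P_k+P_{k+1})/2$, and define

$$R(\xi)=g_r+\sum_{k<r}\|C(e_k,\bar P_k\xi)\|^2.$$

By Bessel's inequality and Lemma II.2, $\sum_j(e_k^TC_i\bar P_ky_j)^2\le\|P_kC_ie_k\|^2\le g_k$ for each $i$. Since $rg_r\le G$, it follows that

$$\sum_{j=1}^rR(y_j)\le(N+1)G. \tag{III.1}$$

Fix a unit vector $\xi$ and numbers $K>R(\xi)$ and $L\ge1$. Let $p$ be the first index with $g_p\le K$, and note that $p\le r$. Put $b=P_p\xi$ and $a=\xi-b$. Removing the first $p-1$ coordinates one at a time gives

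$$C(\xi,\xi)-C(b,b)=2\sum_{k<p}\xi_k\,C(e_k,\bar P_k\xi).$$

Because $g_k>K$ for $k<p$, we obtain

$$\|C(\xi,\xi)-C(b,b)\|\le2\|a\|\sqrt K\le2\sqrt{a^T\Gamma a}. \tag{III.2}$$

Next apply Lemma II.3 to $b$, with $\Lambda=\Gamma$ and $T=L/K$. If the $k$th coordinate of $b(t)$ is nonzero, then $g_k\le K$ and $tg_k<1$. We may therefore take $\omega(t)=\min\{K,1/t\}$, whose integral is $1+\ln L$. For the same reason, $\|C(b(T),b(T))\|\le\sqrt{K/L}$. Hence

$$\|C(b,b)\|\le2\sqrt{(1+\ln L)\,b^T\Gamma b}+\sqrt{K/L}. \tag{III.3}$$

Add III.2 and III.3, use the Cauchy–Schwarz inequality with $a^T\Gamma a+b^T\Gamma b=\xi^T\Gamma\xi$, and let $K$ decrease to $R(\xi)$. The result is

$$\sqrt{h(\xi)}\le2\sqrt{(2+\ln L)\,\xi^T\Gamma\xi}+\sqrt{R(\xi)/L}.$$

Applying this to the columns of $Y$, Minkowski's inequality together with II.1 and III.1 gives

$$\sqrt{F^*/G}\le2\sqrt{2+\ln L}+\sqrt{(N+1)/L}.$$

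Take $L=(N+1)\ell$. The square of the right side is then $4\ell+4\ln\ell+4\sqrt{1+(\ln\ell)/\ell}+1/\ell$. Its last two terms add up to less than $6$. ■

Use Theorem III.1 when $q=r$ and Theorem III.2 when $q=N$. For $N\ge3$ we have $\ell\le\ln N+2.29$ and $\ell\le3.09\ln N$. This proves the upper bound in I.2.

**Remark III.1.** Theorem III.1 extends to $h(x)=\sum_i\mathcal C_i(x,\dots,x)^2$ for real symmetric tensors $\mathcal C_i$ of order $d$. By Banach's theorem [17], a symmetric multilinear form on a Euclidean space attains its norm at equal arguments, which gives the analogue of Lemma II.2. The factor $2$ in Lemma II.3 becomes $d$, and so $F^*\le d^2H_rF(X)/\theta$. For $N=1$, the value $F(X)$ is the squared norm of the projection of the tensor onto the span of the $x_j^{\otimes d}$. Thus greedy orthogonal approximation captures the optimal squared norm up to a factor $d^2H_r/\theta$. We do not claim sharpness for $d\ge3$.

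### B. Positive Semidefinite Matrices

The last step of the following proof is the weighted Cauchy–Schwarz argument by which Hardy [18] proved Carlson's inequality [19].

**Theorem III.3 (Semidefinite Data).** If every $C_i$ is positive semidefinite, then $F^*\le\pi^2F(X)/\theta$.

*Proof:* By II.1, it suffices to prove $h(\xi)\le\pi^2\,\xi^T\Gamma\xi$ for unit vectors $\xi$ with $h(\xi)>0$. Put

$$u_i=\frac{\xi^TC_i\xi}{\sqrt{h(\xi)}}\ge0,\qquad M=\sum_iu_iC_i\succeq0,\qquad \zeta=\frac{M\xi}{\sqrt{\xi^TM\xi}}.$$

Then $(\zeta^T\xi)^2=\xi^TM\xi=\sqrt{h(\xi)}$. Since $M\succeq0$, we also have $(\zeta^Tx)^2\le x^TMx$ for all $x$. By Lemma II.2, the numbers $s_k=\|P_k\zeta\|^2$ satisfy $s_k^2\le g_k$. Set $s_{n+1}=0$, so that $\zeta_k^2=s_k-s_{k+1}$. For every $c>0$,

$$\sqrt{h(\xi)}\le\sum_k(c^2+g_k)\xi_k^2\cdot\sum_k\frac{s_k-s_{k+1}}{c^2+s_k^2}\le(c^2+\xi^T\Gamma\xi)\int_0^\infty\frac{ds}{c^2+s^2}.$$

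The integral equals $\pi/(2c)$. The infimum of the right side over $c$ is $\pi\sqrt{\xi^T\Gamma\xi}$. ■

**Remark III.2.** These guarantees pass to every iterate of the nonmonotone trust region algorithm of [2] started at $X_0=X$. Its reference values begin at $D_0=f(X_0)$, an accepted step satisfies $f(X_{k+1})\le D_k$, and $D_{k+1}$ is a convex combination of $D_k$ and $f(X_{k+1})$. Hence $F(X_k)\ge F(X)$ for all $k$.

### C. Removing the Logarithm

Algorithm 2 penalizes the directions already used, instead of forbidding them, and restores orthogonality at the end. Step 1 is a matrix multiplicative weights iteration [20]. Step 2 uses products of projections of the kind that occur in the Kaczmarz method [21]. We form them in two opposite orders, so that the two resulting vectors are conditionally independent. Step 3 rounds singular values to random signs, as in [15].

> **Algorithm 2** Penalized Selection and Rounding
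>
> **Input:** $C_1,\dots,C_N$, a number $r\ge2$, and a $\theta$-solver. Set $S_0=0$, $L=r\lceil\ln n\rceil$ and $m=\lceil r/2\rceil$.
>
> **Step 1.** For $l=1,\dots,L$, put $\Lambda_l=e^{S_{l-1}}/\operatorname{tr}e^{S_{l-1}}+I/r$. For each $t=4^{-p}$, $p=0,\dots,\lceil\log_4r\rceil$, apply the solver to the matrices $KC_iK$ with $K=(\Lambda_l+tI)^{-1/2}$, and turn its answer $x$ into the candidate $Kx/\|Kx\|$. Let $z_l$ be a candidate maximizing $h(z)/(z^T\Lambda_lz)$, and put $S_l=S_{l-1}+z_lz_l^T$.
>
> **Step 2.** Put $\mu=\|S_L\|_2+L/r$ and $\Sigma=S_L/(r\mu)$. Draw $w_1,\dots,w_m$ independently, choosing each $z_l$ with probability $1/(r\mu)$ and $0$ with the remaining probability. Put $T_j=(1-1/r)(I-w_jw_j^T)(I-\Sigma)^{-1}$ and
> $$a_j=T_1\cdots T_{j-1}w_j,\qquad b_j=T_m\cdots T_{j+1}w_j.$$
>
> **Step 3.** Let $Z_\pm\in\mathbb R^{n\times r}$ have the columns $(a_j\pm b_j)/2$, followed by zero columns. For each of these two matrices, take a thin singular value decomposition $U\operatorname{diag}(\sigma_i)V^T$ and draw independent signs $\varepsilon_i$ with means $\sigma_i$. Form the frames $U$ and $U\operatorname{diag}(\varepsilon_i)V^T$. Return the best of the four frames as $\hat X$.

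**Theorem III.4 (Constant Factor).** For all symmetric data and $r\ge2$, Algorithm 2 is well defined, makes $O(r\ln n\ln r)$ calls to the solver, and satisfies $\mathbb E\,F(\hat X)\ge\theta F^*/(144e)$.

*Proof:* We follow the three steps.

*Step 1.* Let $y$ be a unit vector and $\lambda=y^T\Lambda_ly\in[1/r,2]$. Some value of $t$ has $1/2\le t/\lambda\le2$. The corresponding candidate $z$, with $\lambda'=z^T\Lambda_lz$, satisfies

$$\frac{h(z)}{4t\lambda'}\ge\frac{h(z)}{(\lambda'+t)^2}\ge\frac{\theta h(y)}{(\lambda+t)^2}\ge\frac{2\theta h(y)}{9t\lambda},$$

where the middle inequality is the guarantee of the solver. Apply this to the columns of $Y$. Since $\sum_jy_j^T\Lambda_ly_j\le2$, we get $h(z_l)\ge\frac49\theta F^*\,z_l^T\Lambda_lz_l$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$. Together with $e^{z_lz_l^T}\preceq I+2z_lz_l^T$, it gives

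$$\ln\operatorname{tr}e^{S_l}-\ln\operatorname{tr}e^{S_{l-1}}\le2\,(z_l^T\Lambda_lz_l-1/r).$$

Summing over $l$ yields $\sum_lz_l^T\Lambda_lz_l\ge(\|S_L\|_2-\ln n)/2+L/r\ge\mu/2$. Therefore

$$\mathbb E\,h(w_j)\ge\frac{2\theta F^*}{9r}. \tag{III.4}$$

*Step 2.* The probabilities are valid because $L\le r\mu$, and $\mathbb E\,w_jw_j^T=\Sigma\preceq I/r$. Hence $\mathbb E\,T_j=(1-1/r)I$ and $w_jw_j^T\preceq I-T_jT_j^T$. By telescoping, the second relation gives $\sum_ja_ja_j^T\preceq I$ and $\sum_jb_jb_j^T\preceq I$. Thus $\|Z_\pm\|_2\le1$, and the signs in Step 3 exist.

Given $w_j$, the vectors $a_j$ and $b_j$ are independent, so

$$\mathbb E[C(a_j,b_j)\mid w_j]=(1-1/r)^{m-1}C(w_j,w_j).$$

Moreover $(1-1/r)^{2m-2}\ge(1-1/r)^{r-1}\ge1/e$. Jensen's inequality and III.4 now give

$$\mathbb E\sum_{j=1}^m\|C(a_j,b_j)\|^2\ge\frac{\theta F^*}{9e}. \tag{III.5}$$

*Step 3.* Extend $F$ to all $n\times r$ matrices by the formula in I.1, and let $\mathbb E_\varepsilon$ denote expectation over the signs only. Let $Z$ be either of $Z_\pm$, let $u_i$ be the columns of its factor $U$, and put $\tilde Z=U\operatorname{diag}(\varepsilon_i)V^T$. Then

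$$C(Ze_j,Ze_j)=\mathbb E_\varepsilon\,C(\tilde Ze_j,\tilde Ze_j)-\sum_iV_{ji}^2(1-\sigma_i^2)\,C(u_i,u_i).$$

The matrix $(V_{ji}^2)$ is doubly stochastic. By the inequalities of Minkowski and Jensen,

$$\sqrt{F(Z)}\le\sqrt{\mathbb E_\varepsilon F(\tilde Z)}+\sqrt{F(U)}\le2\sqrt{\mathbb E_\varepsilon F(\hat X)}.$$

Since $C(a_j,b_j)=C(Z_+e_j,Z_+e_j)-C(Z_-e_j,Z_-e_j)$, it follows that $\sum_j\|C(a_j,b_j)\|^2\le16\,\mathbb E_\varepsilon F(\hat X)$. Combine this with III.5. ■

The constant is too large to recommend Algorithm 2 in practice. The theorem shows that, up to an absolute factor, problem I.1 is no harder to approximate than its one-column case.

## IV. Worst-Case Examples

This section proves the lower bounds in I.2 and I.3. Both examples are exact, and no numerical computation is used. A local maximizer is called *nondegenerate* if the Riemannian Hessian there is negative definite.

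### A. Symmetric Matrices

In the first example, deflation spends each of a few valuable directions on a single column. A better frame shares these directions among many columns.

**Theorem IV.1.** Let $s$ be a power of two and $1\le m<s$. Suppose that $n\ge r\ge m+s$ and $N\ge m+s+1$. There are symmetric data for which exact deflation returns $X=[e_1,\dots,e_r]$, uniquely up to column signs. This frame is a nondegenerate local maximizer of $F$ on $St(n,r)$, and

$$\frac{F^*}{F(X)}\ge4\Big(1-\frac ms\Big)^2\frac{H_m^2}{H_m+7}. \tag{IV.1}$$

*Proof:* Let $W$ be a Hadamard matrix of order $s$, with entries $\pm1$. For $k\le m$ and $j\le s$, put

$$\delta_k=\sum_{l=k}^m\frac1{l^2},\quad \gamma_k=\delta_k+\frac4{k^2},\quad z_j=\sum_{k=1}^m\frac{W_{kj}}k\,e_k,\quad v_j=\frac1{\sqrt s}\sum_{i=1}^sW_{ij}\,e_{m+i}.$$

The $v_j$ are orthonormal. Let $\epsilon_k=1/k$ for $m<k\le r$ and $\epsilon_k=0$ otherwise. The data are

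$$\sqrt{\gamma_k}\,e_ke_k^T\ \ (k\le m),\qquad z_jv_j^T+v_jz_j^T\ \ (j\le s),\qquad\operatorname{diag}(\epsilon_1,\dots,\epsilon_n),$$

together with zero matrices. Thus

$$h(\xi)=\sum_{k\le m}\gamma_k\xi_k^4+4\sum_{j\le s}(z_j^T\xi)^2(v_j^T\xi)^2+\Big(\sum_k\epsilon_k\xi_k^2\Big)^2. \tag{IV.2}$$

*The output of deflation.* Let $k\le m$ and let $\xi\in\operatorname{span}(e_k,\dots,e_n)$ be a unit vector. Put

$$p=\sum_{l\le m}\xi_l^2,\qquad u=1-p,\qquad w=\Big(p^2-\sum_{l\le m}\xi_l^4\Big)^{1/2}\le p.$$

Expanding the square and applying the Cauchy–Schwarz inequality to its off-diagonal terms gives $(z_j^T\xi)^2\le p/k^2+\delta_kw$. Hence

$$h(\xi)\le\gamma_k(p^2-w^2)+4u\,(p/k^2+\delta_kw)+u^2/k^2.$$

Now $1-p^2+w^2=w^2+2pu+u^2\ge4uw$. Therefore

$$\gamma_k-h(\xi)\ge\frac{4(w^2+2pu+u^2)-4pu-u^2}{k^2}\ge\frac{4w^2+3u^2}{k^2}.$$

So $h(\xi)\le\gamma_k$, and equality forces $u=w=0$, that is, $\xi=\pm e_l$ with $k\le l\le m$. The values $h(e_l)=\gamma_l$ decrease strictly, so the only maximizers are $\pm e_k$.

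For $m<k\le r$, only the last term of IV.2 remains on $\operatorname{span}(e_k,\dots,e_n)$, and its only maximizers are again $\pm e_k$. Since $\sum_k\delta_k=H_m$,

$$F(X)=\sum_{k\le m}\gamma_k+\sum_{m<k\le r}\frac1{k^2}\le H_m+\frac{2\pi^2}3<H_m+7.$$

*A better frame.* Let $U$ consist of the first $m$ rows of $W/\sqrt s$. Then $U^TU$ is an orthogonal projector whose diagonal entries equal $m/s$. The vectors

$$y_j=\sum_{k\le m}U_{kj}\,e_k+\sum_{i\le s}(I-U^TU)_{ij}\,v_i\qquad(j\le s)$$

have Gram matrix $U^TU+(I-U^TU)=I$. They satisfy $z_j^Ty_j=H_m/\sqrt s$ and $v_j^Ty_j=1-m/s$. Completing them to a frame gives $F^*\ge4(1-m/s)^2H_m^2$, which proves IV.1.

*Local optimality.* Let $\Omega$ be skew-symmetric. Expanding the three terms of IV.2 gives $F(e^{t\Omega}X)=F(X)+t^2\mathcal Q(\Omega)+O(t^3)$, where

$$\mathcal Q(\Omega)=-2\sum_{k\le m}\gamma_k\sum_{l}\Omega_{kl}^2+8\sum_{k\le m}\ \sum_{m<l\le m+s}\frac{\Omega_{kl}^2}{k^2}-2\sum_{k<l}(\epsilon_k-\epsilon_l)^2\Omega_{kl}^2.$$

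Half of the middle term comes from the columns $k\le m$, by the orthonormality of the $v_j$. The other half comes from the columns $m<l\le m+s$, by the orthogonality of the rows of $W$.

For $k<l$, the coefficient of $\Omega_{kl}^2$ is at most $-2\delta_k<0$ if $k\le m$, and it equals $-2(\epsilon_k-\epsilon_l)^2<0$ if $m<k\le r$. These entries of $\Omega$ parametrize the tangent space at $X$. Hence $X$ is critical and the Hessian is negative definite. ■

To deduce the lower bound in I.2, let $q\ge8$. Take a power of two $s$ with $q/4<s\le q/2$, and let $m=\lfloor s/\ln s\rfloor$. Then

$$m+s+1\le q,\qquad H_m\ge\ln s-\ln\ln s,\qquad \frac ms\,H_m\le\frac{1+\ln s}{\ln s}\le2.$$

The right side of IV.1 is at least $4(H_m-7)-8(m/s)H_m$, which is at least $4\ln q-4\ln\ln q-50$. For $3\le q<8$ the claimed lower bound is negative and holds trivially.

### B. Positive Semidefinite Matrices

The second example needs weights on a group whose autocorrelations are nearly constant. We obtain them from the lines through the origin of a finite plane, as in Dillon's construction of difference sets [22].

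**Theorem IV.2.** For every $\eta>0$ and every sufficiently large power of two $Q$, there are $2Q^2$ positive semidefinite matrices of rank one and size $n=r=Q^2$ with the following properties. Exact deflation returns $I_n$, uniquely up to column signs. This frame is a nondegenerate local maximizer of $F$, and $F^*\ge(\pi^2-\eta)F(I_n)$.

*Proof:* Fix a continuous function $\psi:[0,1]\to(0,\infty)$ with maximum $B$. Index the coordinates by the additive group $\mathbb F_Q^2$, whose characters $\chi_1,\dots,\chi_n$ take the values $\pm1$. Let $\mathcal L_0,\dots,\mathcal L_Q$ be its lines through the origin. Put $d_v=\psi(l/Q)$ for $v\in\mathcal L_l\setminus\{0\}$, and $d_v=0$ at the origin.

Number the coordinates $k=1,\dots,n$ line by line, counting the origin with the last line, and let $l(k)$ be the line of coordinate $k$. Define

$$\tau_l=\frac1Q\sum_{i=l}^Q\psi(i/Q)^2,\qquad\gamma_k=\tau_{l(k)}^2+\Big(3-\frac k{n+1}\Big)\frac{B^4}Q,\qquad z_j=\frac1{\sqrt n}\big(d_v\chi_j(v)\big)_v.$$

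The $\gamma_k$ decrease strictly and exceed $2B^4/Q$. The data are the matrices $z_jz_j^T$ and $(\gamma_k-d_k^4/n)^{1/2}e_ke_k^T$ for $j,k\le n$. In particular, $h(e_k)=\gamma_k$.

*The output of deflation.* Let $\xi\in\operatorname{span}(e_k,\dots,e_n)$ be a unit vector and put $\beta=1-\sum_v\xi_v^4$. Parseval's identity gives

$$\sum_j(z_j^T\xi)^4=\frac1n\sum_wc_w^2,\qquad c_w=\sum_vd_vd_{v+w}\,\xi_v\xi_{v+w}.$$

Fix $w\ne0$. Two distinct lines span the plane as a direct sum. So for each ordered pair of distinct lines, at most one $v$ has $v$ on the first and $v+w$ on the second. If $v$ and $v+w$ lie on the same line, it is the line through $w$, which leaves at most $Q$ choices of $v$. Consequently,

$$\frac1n\sum_{v:\ \xi_v\xi_{v+w}\ne0}d_v^2d_{v+w}^2\le\tau_{l(k)}^2+\frac{B^4}Q.$$

Apply the Cauchy–Schwarz inequality to each $c_w$ with $w\neq0$, and note that $\sum_{w\ne0}\sum_v\xi_v^2\xi_{v+w}^2=\beta$. Also $c_0^2\le\sum_vd_v^4\xi_v^4+B^4\beta$. Altogether,

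$$h(\xi)\le\sum_{i\ge k}\gamma_i\xi_i^4+\Big(\tau_{l(k)}^2+\frac{2B^4}Q\Big)\beta.$$

The weights $\xi_i^4$ and $\beta$ add up to one, and every coefficient except that of $\xi_k^4$ is smaller than $\gamma_k$. Hence the only maximizers are $\pm e_k$.

*Local optimality.* Let $D=\operatorname{diag}(d_k)$. We have $\sum_jz_jz_j^T=D^2$ and $(z_j^Te_k)^2=d_k^2/n$. Therefore $\nabla h(e_k)=4\gamma_ke_k$, and the Hessian of $h$ on the sphere at $e_k$ is the restriction of $12(d_k^2/n)D^2-4\gamma_kI$ to $e_k^\perp$. It is negative definite because $12B^4/Q^2<8B^4/Q$. Thus $I_n$ is a nondegenerate local maximizer on the product of spheres, and hence on its submanifold $St(n,n)$.

*The ratio.* The vectors $y_j=\chi_j/\sqrt n$ are orthonormal, and $z_j^Ty_j=n^{-1}\sum_vd_v$. So $F^*\ge n\,(n^{-1}\sum_vd_v)^4$, whereas $F(I_n)=\sum_k\gamma_k$. Passing to the limit in the Riemann sums gives

$$\liminf_{Q\to\infty}\frac{F^*}{F(I_n)}\ge\frac{\big(\int_0^1\psi\big)^4}{\int_0^1\big(\int_t^1\psi^2\big)^2dt}. \tag{IV.3}$$

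It remains to choose $\psi$. For $0<\alpha<\pi/2$, put $A=\int_0^\alpha\cos^2\phi\,d\phi$. Define $\psi(t)=\sec^2\phi$, where $\phi\in[0,\alpha]$ is determined by $1-t=A^{-1}\int_0^\phi\cos^2$. Then $\int_0^1\psi=\alpha/A$ and $\int_t^1\psi^2=(\tan\phi)/A$. The right side of IV.3 becomes

$$\frac{\alpha^4}{\int_0^\alpha\cos^2\phi\,d\phi\ \int_0^\alpha\sin^2\phi\,d\phi},$$

which tends to $\pi^2$ as $\alpha\to\pi/2$. Choose first $\alpha$ and then $Q$. ■

For general $n\ge r$ and $N$, take the largest power of two $Q$ with $2Q^2\le q$, and pad the example with zero rows, columns and matrices. The first $Q^2$ steps of deflation are unchanged, and the later ones contribute zero. Together with Theorem III.3, this proves I.3.

## V. Conclusion

With globally solved subproblems, deflation loses a worst-case factor $(4+o(1))\ln\min\{r,N\}$ in problem I.1. For positive semidefinite data, the best constant valid in all dimensions is $\pi^2$. Following deflation by a trust region method preserves these guarantees. It does not improve either asymptotic constant if the method stops at nondegenerate local optima. The logarithm comes from the greedy use of the one-column solver, since a randomized use of the same solver achieves a constant factor in expectation.

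The results concern the objective value and say nothing about the accuracy of source separation. They are sharp only asymptotically: for the four-column experiment of [2], they do not improve on the trivial factor $r$. The exact ratio for small $r$ and $N$, the sharp constant for higher-order tensors, and the best constant in Theorem III.4 remain open.
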